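\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cost}{\mathit{cost}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\mycase}[1]{\smallskip\noindent Case #1:}

\title{Shuffled Lists: A Short Proof of Optimally Competitive Paging
with $k-1$ Bookmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bein, Larmore and Reischuk showed that, for cache sizes $k=2$ and $k=3$,
a randomized paging algorithm can be optimally competitive against an
oblivious adversary while remembering only one and two pages outside its
cache, respectively. We give a short proof that works for all cache sizes at
once. A three-step algorithm on $k$ randomly ordered lists is
$H_k$-competitive and remembers at most $k-1$ such pages. The analysis is
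self-contained, and needs no work functions, no transportation costs and no
table of states.
\end{abstract}

\section{Motivation and Background}\label{sec: background}

This paper gives an elementary proof that optimal randomized paging needs
little memory of the past. Fiat {\em et al.}~\cite{FKLMSY} showed that, with a
cache of size $k$ and at least $k+1$ pages, no randomized online algorithm has
competitive ratio below $H_k=1+\frac12+\cdots+\frac1k$ against an oblivious
adversary. The algorithm PARTITION of McGeoch and Sleator~\cite{MS} attains
this ratio, but it accumulates an unbounded number of {\em bookmarks}, that is,
names of pages that are not in the cache. EQUITABLE~\cite{ACN} attains it with
$O(k^2\log k)$ bookmarks.

Bein, Larmore and Reischuk~\cite{BLR} proved that one bookmark is enough for
$k=2$, as had been shown in~\cite{BFL}, and that two are enough for $k=3$. This
is the result we reprove. Their proof first develops a mixed model of online
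computation and a theory of knowledge states. For $k=3$ it then lists six types
of states and verifies a potential inequality for each of nineteen actions.
Later work treats general $k$. The journal version~\cite{BLNR} reaches $O(k)$
bookmarks by modifying EQUITABLE, and ONLINEMIN~\cite{BMN} generates the
distribution of EQUITABLE from random priorities. Both depend on the layer
description of work functions and on the analysis of EQUITABLE. Moruz and
Negoescu~\cite{MN} reach $O(k/\log k)$ bookmarks by adding forgiveness to
PARTITION.\footnote{We cite \cite{MN}, and the form of the forgiveness rule in
\cite{BLNR,BMN}, from memory.}

We show that $k-1$ bookmarks suffice for every $k$. This is exactly the bound
of~\cite{BLR} for $k=2$ and $k=3$, although our algorithm differs from theirs.
For large $k$ the bound of~\cite{MN} is better. Our contribution is the
simplicity of the proof.

Several ingredients are borrowed. The nested random choices of ejected pages,
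the harmonic potential, and the union bound that it pays for all come from
PARTITION. The shortest account of that analysis known to us, which gives no
bound on memory, is by Yan and Gan~\cite[Section 2.4]{YG}. Treating an unknown
page as though it were a remembered one is a form of {\em forgiveness}, as
in~\cite{ACN,BLNR,BMN,MN}, and encoding random choices by a random order is in
the spirit of~\cite{BMN}. To these we add three observations. First, one can
work with exactly $k$ lists on exactly $2k$ pages at all times, and then the
harmonic potential pays for forgiveness in one line. Second, the optimal cost
can be bounded by running the algorithm again with well-chosen orders. Third,
one of the $k$ uncached pages is handled exactly like an unknown page, so its
name can be erased.

Section~\ref{sec: model} fixes the model, and Section~\ref{sec: algorithm}
defines the algorithm and counts its bookmarks. Section~\ref{sec: analysis}
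proves that it is $H_k$-competitive. Section~\ref{sec: discussion} compares the
argument with the earlier ones.

\section{The Model}\label{sec: model}

In the {\em $k$-cache problem\/} an algorithm holds a set of $k$ pages, its
cache. Replacing one page by another costs 1, and each requested page must be
in the cache at the moment it is served. The set of all pages may be finite or
infinite. The request sequence $\varrho$ is fixed before the algorithm makes
any random choice. We write $\cost_{\opt}(\varrho)$ for the least cost of
serving $\varrho$ offline, from the same initial cache as the online algorithm.
A randomized online algorithm is {\em $C$-competitive\/} if its expected cost
on every $\varrho$ is at most $C\cdot\cost_{\opt}(\varrho)$ plus a constant.

An algorithm {\em uses $b$ bookmarks\/} if, between requests, it stores only
the names of its $k$ cached pages, the names of at most $b$ other pages, and a
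control state from a finite set that depends only on $k$.

We abbreviate $S\cup\{r\}$ to $S+r$ and $S\setminus\{r\}$ to $S-r$.

\section{A List Algorithm for the Cache Problem}\label{sec: algorithm}

\myparagraph{States of $S_k$.}
A state of our algorithm $S_k$ consists of a set $W$ of $2k$ pages and $k$
lists $L_1,\ldots,L_k$, each made of distinct pages of $W$. We write $L_i$ also
for the set of entries of the list, and put $n_i=|L_i|-(i-1)$. Every state
satisfies
\begin{equation}\label{eqn: state}
L_1\subseteq L_2\subseteq\cdots\subseteq L_k
\qquad\text{and}\qquad 1\le n_i\le k\ \text{ for all } i.
\end{equation}
The lists, in turn, each choose a {\em hole}:
\[
h_i \text{ is the first entry of } L_i \text{ that is not among }
h_1,\ldots,h_{i-1}.
\]
The earlier holes all lie in $L_i$, so this list chooses from exactly $n_i$
{\em candidates}. The cache is $X=W\setminus\{h_1,\ldots,h_k\}$.

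At the start, $W$ consists of the initial cache and $k$ dummy pages
$d_1,\ldots,d_k$, which are formal symbols and are never requested. The list
$L_i$ is a shuffle of $\{d_1,\ldots,d_i\}$, so $h_i=d_i$ and $n_i=1$. By a
{\em shuffle\/} we always mean a uniformly random ordering, drawn independently
of all others.

\myparagraph{Actions of $S_k$.}
A request $r$ is served in three steps.
\begin{enumerate}
\item {\em Rename.} If $r\notin W$, replace $h_1$ by $r$ in $W$ and in every
list.
\item {\em Delete.} Delete $r$ from every list that contains it. It remains in
$W$.
\item {\em Renew.} If now $|L_j|<j$ for some $j$, discard the first such list,
move each later list down one index, and let the new $L_k$ be a shuffle of
$W-r$.
\end{enumerate}
When Step 3 discards a list we say that a {\em renewal\/} occurs. Here is a
possible run for $k=2$, with the hole of each list underlined.
\[
\begin{array}{c|l|l|c|c}
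\text{request} & L_1 & L_2 & \text{cache} & \text{renewal}\\ \hline
  & (\underline{d_1}) & (d_1,\underline{d_2}) & \{a,b\} & \\
c & (\underline{d_2}) & (\underline{b},d_2,a) & \{a,c\} & \text{yes}\\
e & (\underline{b},a) & (b,\underline{c},a)   & \{a,e\} & \text{yes}\\
f & (\underline{a})   & (\underline{c},a)     & \{e,f\} & \text{no}
\end{array}
\]

The first lemma involves no probability. It holds however the lists, including
the new one, are ordered.

\begin{lemma}\label{lem: step}
Apply Steps 2 and 3 to a state with cache $X$ and a page $r\in W$. The result
satisfies \eqref{eqn: state}, and its cache $X'$ satisfies
$r\in X'\subseteq X+r$. If a renewal occurs, then $r\notin X$, and the ejected
page is the first page of $X$ in the new list.
\end{lemma}

\begin{proof}
The lists remain nested. Since $r$ ends up in none of them, it cannot be one of
the new holes, which we denote by $h'_i$.

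Suppose there is no renewal. Then each $n_i$ stays positive and does not grow,
so \eqref{eqn: state} holds. We show by induction on $i$ that
$h_i\in\{r,h'_1,\ldots,h'_i\}$, which gives $X'\subseteq X+r$. Every entry
ahead of $h_i$ in $L_i$ is one of $h_1,\ldots,h_{i-1}$, and so lies in
$\{r,h'_1,\ldots,h'_{i-1}\}$. Either $h_i$ lies in that set too, or it is the
first entry outside it, in which case $h'_i=h_i$.

Now suppose $L_j$ is discarded. Before the deletion it had exactly $j$ entries,
including $r$. Hence $L_j=\{h_1,\ldots,h_j\}$ and $r\notin X$. The earlier
lists still have $n_i\ge1$, by the choice of $j$. Each later list loses $r$ and
moves down one index, so it keeps its value of $n_i$. The new list has
$n_k=(2k-1)-(k-1)=k$. Thus \eqref{eqn: state} holds. The holes
$h'_1,\ldots,h'_{j-1}$ are distinct members of $\{h_1,\ldots,h_j\}-r$, so they
exhaust that set. The later lists therefore choose the same holes as before,
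and the candidates of the new list are precisely the pages of $X$.
\end{proof}

Step 1 does not change the cache. So $S_k$ is a legal paging algorithm, which
pays 1 if $r\notin X$ and nothing otherwise.

\begin{lemma}\label{lem: bookmarks}
$S_k$ can be implemented with $k-1$ bookmarks.
\end{lemma}

\begin{proof}
Store the state with a symbol $*$ in place of $h_1$. This takes the names of
the cached pages and of $h_2,\ldots,h_k$, and $O(k^2\log k)$ control bits for
the lists.

If the request $r$ is one of the stored names, Step 1 does nothing. The page
$h_1$ stays at the head of $L_1$, so $L_1$ is not discarded and $h_1$ remains
the first hole. Its name is not needed.

Otherwise, either $r=h_1$ or $r\notin W$. We cannot tell which, but in both
cases writing $r$ for $*$ produces exactly the state after Step 1. Perform
Steps 2 and 3, and then write $*$ for the new first hole.
\end{proof}

\section{Competitiveness of the List Algorithm}\label{sec: analysis}

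Fix a request sequence $\varrho$, and let the random variable $N$ count the
renewals. We show that the optimal cost is at least $N$, and that the expected
cost of $S_k$ is at most $H_k\cdot E(N)$.

The {\em outline\/} of a state consists of $W$ and the sets $L_1,\ldots,L_k$,
with the order inside each list forgotten. The effect of Steps 2 and 3 on the
outline, and in particular whether a renewal occurs, does not depend on those
orders.

\subsection{The Optimal Cost}

\begin{lemma}\label{lem: opt}
In every run, $N\le\cost_{\opt}(\varrho)$.
\end{lemma}

\begin{proof}
Fix a run. We build a {\em shadow run\/} from the same initial state. In Step 1
it renames whichever page the real run renames, even if that page is not its
own first hole. It performs Steps 2 and 3 as usual, except that we choose the
order of each new list. The two runs always have the same outline, and so they
have the same renewals.

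Let $Y$ be the shadow's cache and $A$ the cache of an optimal offline
algorithm. Then $|Y\setminus A|$ starts at zero, and each offline replacement
raises it by at most 1. Let the shadow serve each request $r$ at a moment when
$r\in A$. Renaming can bring only $r$ into $Y$, and by Lemma~\ref{lem: step}
the same is true of Steps 2 and 3. So the shadow never raises $|Y\setminus A|$.

If a renewal occurs, then just before Step 2 we have $r\in A\setminus Y$, by
Lemma~\ref{lem: step}. Since $|Y|=|A|$, there is a page in $Y\setminus A$. Put
it first in the new list. By Lemma~\ref{lem: step} it is replaced by $r$, and
$|Y\setminus A|$ drops by 1. As $|Y\setminus A|$ is never negative, there are
at least $N$ offline replacements.
\end{proof}

\subsection{The Cost of the Algorithm}

\begin{lemma}\label{lem: uniform}
After any number of requests, conditionally on the current outline, the lists
are independent shuffles. Under this conditioning, $\Pr(h_i=p)\le 1/n_i$ for
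every $i$ and every page $p$.
\end{lemma}

\begin{proof}
The first claim is true at the start. Assume it before a request $r$. Condition
on the outline at that time and, if $r\notin W$, also on the first entry $h_1$
of $L_1$. This determines the next outline. The net effect of Steps 1 and 2 on
the lists is to delete one fixed page, namely $r$ if $r\in W$ and $h_1$
otherwise. The conditioning says nothing about the relative order of the other
pages, so the lists that remain are independent shuffles. If Step 3 applies, it
replaces a list determined by the conditioning with a fresh shuffle. Averaging
over all conditions that lead to the same next outline completes the induction.

For the second claim, fix also the orders of $L_1,\ldots,L_{i-1}$. This
determines the $n_i$ candidates of $L_i$, and each is equally likely to come
first.
\end{proof}

We use the potential
\[
\Phi=\sum_{i=1}^k\left(H_{n_i}-1\right),
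\]
which is non-negative and is initially zero.

\begin{lemma}\label{lem: potential}
$E\left(\cost_{S_k}(\varrho)\right)\le H_k\cdot E(N)$.
\end{lemma}

\begin{proof}
Condition on the outline before a request $r$. This determines which lists lose
an entry: those containing $r$ if $r\in W$, and all $k$ of them otherwise,
because $h_1$ is in every list. It therefore determines the change $\Delta\Phi$
in the potential, and which of the following cases occurs.

\mycase{1} There is a renewal. A list with one candidate is exchanged for a
list with $k$ candidates, and no other list's number of candidates grows. Thus
$\cost+\Delta\Phi\le 1+(H_k-1)=H_k$.

\mycase{2} There is no renewal, and $r\in W$. By Lemma~\ref{lem: uniform},
\[
E(\cost)=\sum_{i:\,r\in L_i}\Pr(h_i=r)\le\sum_{i:\,r\in L_i}\frac1{n_i}
=-\Delta\Phi .
\]

\mycase{3} There is no renewal, and $r\notin W$. Since every $n_i\le k$,
\[
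\cost=1\le\sum_{i=1}^k\frac1{n_i}=-\Delta\Phi .
\]

Removing the conditioning, each request satisfies
$E(\cost+\Delta\Phi)\le H_k\cdot\Pr(\text{renewal})$. Summing over the
requests proves the lemma.
\end{proof}

Lemmas~\ref{lem: bookmarks}, \ref{lem: opt} and~\ref{lem: potential} together
give the result.

\begin{theorem}\label{thm: main}
For every $k\ge1$, the randomized online algorithm $S_k$ for the $k$-cache
problem uses $k-1$ bookmarks, and for every fixed request sequence $\varrho$,
\[
E\left(\cost_{S_k}(\varrho)\right)\le H_k\cdot\cost_{\opt}(\varrho).
\]
\end{theorem}

\begin{corollary}[Bein, Larmore and Reischuk~\cite{BLR}]
Against an oblivious adversary, the 2-cache problem has a
$\frac32$-competitive algorithm with one bookmark, and the 3-cache problem has
an $\frac{11}{6}$-competitive algorithm with two bookmarks. Counting the cache,
they store at most three and five page names, respectively.
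\end{corollary}

These ratios are optimal whenever there are more than $k$ pages, by the lower
bound of~\cite{FKLMSY} quoted in Section~\ref{sec: background}.

\section{Comparison with Earlier Proofs}\label{sec: discussion}

Forgetting a randomly chosen page is awkward because the algorithm's picture of
the adversary then becomes random. In~\cite{BLR} this is handled by the general
theory of knowledge states, which we neither use nor reprove. There, convex
combinations of estimators bound the optimal cost in expectation, and
transportation problems turn a sequence of distributions into an algorithm.
Here Lemma~\ref{lem: opt} holds for each run separately, and the algorithm is
given directly. No distribution on caches is computed, and nothing is checked
separately for any value of $k$.

Some bookkeeping disappears even in comparison with the analysis of PARTITION
with unlimited memory~\cite{MS,YG}. The version in~\cite{YG} maintains a
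varying number of levels with quotas, merges exhausted levels, and bounds the
optimal cost by a maximum over prefixes of the levels. The renewal rule and the
shadow run take the place of all of this. The bound on memory then costs only
the renaming step, Case 3 of Lemma~\ref{lem: potential}, and the symbol $*$.

\end{document}
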